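# The Length of Conjectures Formed by Composing Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Delgrande's approach to learning from examples, a system that knows finitely many facts may conjecture that a predicate equals a term built from other predicates. This paper asks how long the shortest such term can be. Consider binary predicates on $m$ known individuals, and terms built from predicates and their complements by union, converse and composition, but not intersection. The worst-case length is $2^{m^2/8+O(m\log m)}$.

The upper bound holds for any number of predicates and any state of knowledge. A lower bound of $2^{m^2/8-O(m)}$ holds for terms in two predicates, even when every fact about the known individuals is available. The same bounds govern the length of the equations needed to axiomatise the identities between compositions, where the lower bound uses three predicates. Both results follow from determining the largest diameter of a semigroup of $m\times m$ Boolean matrices up to lower-order terms in the exponent.

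## 1. Introduction

A system that learns from examples can use the relations it knows to define another. From facts about a family, for instance, it might propose that a grandmother is the mother of a parent. The system of [Brown 73] searched for definitions of this kind, in the form of unions of compositions, trying the simplest first. [Delgrande 87a] placed such conjectures in a general language, HL, and specified which of them may be formed from a given set of facts.

Delgrande also gave a procedure for restoring consistency, whose cost is linear in the length of a given proof. He suggested that the approach might be implemented efficiently, and that it might be used to generate integrity constraints (see also [Delgrande 87b]). Any such implementation has to write its conjectures down, and the framework gives no bound on their length. There are $2^{m^2}$ binary relations on $m$ individuals, so no composition needs more than $2^{m^2}$ factors. One might hope that far shorter conjectures always suffice.

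This paper shows that the exponent $m^2$ can be improved to $m^2/8$, up to lower-order terms, and no further.

### 1.1. The Approach

The following restrictions apply throughout:

1. the predicates are binary, and $m$ individuals are known;
2. terms contain no intersection, and complement is applied only to predicate names;
3. terms are written out in full, without abbreviations.

The resulting fragment of HL contains all definitions in Brown's format.

Let $D(m)$ be the least $n$ such that every composition of relations on $m$ individuals equals a composition of at most $n$ of the same relations, with repetitions allowed and counted. Let $D_2(m)$ be the corresponding number when only two relations are used. The central result is

$$2^{m^2/8-O(m)}\;\le\;D_2(m)\;\le\;D(m)\;\le\;2^{m^2/8+O(m\log m)}.$$

The constant $1/8$ arises in the same way in both bounds. In a very long composition, some number $\mu$ of individuals is occupied in carrying information unchanged. Each of the other $m-\mu$ can then usefully hold about $\mu/2$ bits, and $\mu(m-\mu)/2$ is at most $m^2/8$.

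The lower bound is suggested by an asymmetry in Delgrande's semantics. No pair is ever known to lie outside a composition, so a composition proposed as a definition is refuted only by a pair that it wrongly contains. This allows one to check that a stored bit is 0, but not that it is 1. Such checks are enough for a counter that counts down.

Section 2 fixes the definitions. Sections 3 and 4 prove the upper and lower bounds, and section 5 applies them to learning systems.

### 1.2. Related Work

The number $D(m)$ is the largest diameter of a semigroup of $m\times m$ Boolean matrices, taken over all generating sets. The corresponding number is known for more restricted relations. It is $e^{(1+o(1))\sqrt{m\ln m}}$ for permutations [Babai and Seress 92], and $2^m e^{(1+o(1))\sqrt{(m/2)\ln m}}$ for functions [Panteleev 15]. For arbitrary relations, the shortest composition equal to the empty relation can have length $2^m-1$ [Ryzhikov 24].

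The earlier lower bounds on $D(m)$ known to me have the form $2^{\Theta(m)}$, and I know of no earlier determination of the exponent. Counting the elements of the semigroup cannot give the constant $1/8$, since two relations can already generate about $2^{m^2/4}$ others [Kim and Roush 78]. Finite semigroups of rational matrices pose a related but different problem; see [Bumpus et al 20] and [Guttenberg et al 26].

The complexity of deciding whether a relation has a definition by paths is studied in [Antonopoulos et al 13]. Adding intersection leads to existential positive logic with three variables. For logics of that kind, [Berkholz 14] and [Vinall-Smeeth 24] study the depth and size of separating formulas. Those formulas may use conjunction, and the bounds do not determine the length of compositions.

Several ingredients below are familiar. The search for a long interval of constant connectivity resembles the use of linked decompositions in [Lagergren 98]. The halving in Lemma 4 is analogous to the bound on maximal bicliques in [Prisner 00]. Counters are a standard way of forcing long words in automata, as in [Ryzhikov 24], and the unary coding of letters in section 4.3 is also standard.

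## 2. Conjectures and Their Lengths

### 2.1. Initial Considerations

Let $I$ be the set of $m\ge1$ known individuals. For relations $R,S$ on $I$, write $R^\smile$ for the converse and

$$RS=\{(a,c)\mid (a,b)\in R\text{ and }(b,c)\in S\text{ for some }b\}$$

for the composition, or product.

Following [Delgrande 87a], each term $\alpha$ has a *known extension* $\alpha_+$ and a *known antiextension* $\alpha_-$. These are disjoint subsets of $I\times I$. The facts determine them for predicate names, and the following table determines them for other terms.

| Term | Extension | Antiextension |
|---|---|---|
| $\neg_h\alpha$ | $\alpha_-$ | $\alpha_+$ |
| $\alpha\cup_h\beta$ | $\alpha_+\cup\beta_+$ | $\alpha_-\cap\beta_-$ |
| $\alpha^\smile$ | $(\alpha_+)^\smile$ | $(\alpha_-)^\smile$ |
| $\alpha\circ_h\beta$ | $\alpha_+\beta_+$ | $\emptyset$ |

Two terms are *strictly equal* if they have the same extension and the same antiextension. A predicate $P$ is *completely known* if $P_+\cup P_-=I\times I$.

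**Definition:** The conjecture $T=_h\alpha$ is *formable* if

$$T_+\cap\alpha_+\ne\emptyset,\qquad T_+\cap\alpha_-=\emptyset,\qquad T_-\cap\alpha_+=\emptyset.$$

This is Delgrande's criterion with the evidence threshold set to one. The choice of threshold plays no part in the proofs.

**Definition:** A *path term* is built from predicate names and their complements by union, converse and composition. Its *length* is the number of occurrences of predicate names in it.

A *literal* is $P$, $\neg_hP$, or the converse of one of these, where $P$ is a predicate name. A *word* is a composition of one or more literals, written by juxtaposition. A word is *plain* if all its literals are predicate names. A *factor* of a word is a consecutive part of it.

### 2.2. Reducing Terms to Words

**Proposition 1:** For every path term $\alpha$ there is a finite nonempty set $W$ of words in the same predicates, none longer than $\alpha$, with $\alpha_+=\bigcup_{w\in W}w_+$. If $\alpha$ contains a composition, then $\alpha_-=\emptyset$ and some word of $W$ has length at least two. Otherwise $W$ consists of literals and $\alpha$ is strictly equal to their union.

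**Proof:** Use induction on $\alpha$. For a union, take the union of the two sets of words. For a composition, take all concatenations of a word from the first set with a word from the second. For a converse, reverse each word and take the converse of each literal. The claims about antiextensions follow from the table. ∎

The length of conjectures is thus mainly a question about products of relations. The next two sections determine how far such a product can be shortened.

## 3. Shortening a Composition

**Theorem 2:** Let $K=6m^2+3$ and $N=\lceil(4m)^m2^{m^2/8}\rceil$. From any product of at least $K^{m+1}N$ relations on $m$ individuals, one can delete a nonempty proper block of consecutive factors without changing the product. In particular,

$$D(m)<K^{m+1}N=2^{m^2/8+O(m\log m)}.$$

For the rest of this section, fix a product $S=R_1\cdots R_L$ with $L\ge K^{m+1}N$.

### 3.1. Tracks

Form a directed graph with vertices $(t,x)$, for $0\le t\le L$ and $x\in I$. There is an arc from $(t-1,x)$ to $(t,y)$ whenever $(x,y)\in R_t$. Call $t$ the *level* of $(t,x)$. Allowing paths of length zero, define for each vertex $z$

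$$X(z)=\{a\mid(0,a)\text{ reaches }z\},\qquad Y(z)=\{b\mid z\text{ reaches }(L,b)\}.$$

Along any path, $X$ can only grow and $Y$ can only shrink. For every level $t$,

$$S=\bigcup_{x\in I}X(t,x)\times Y(t,x).\tag{1}$$

If $s<t$, the product left after deleting $R_{s+1},\dots,R_t$ is

$$\bigcup_{x\in I}X(s,x)\times Y(t,x).\tag{2}$$

A path *crosses* an interval $[s,t]$ if it runs from level $s$ to level $t$. The *width* of the interval is the largest number of vertex-disjoint paths that cross it. Widths lie between $0$ and $m$, and a subinterval has at least the width of the whole.

**Lemma 3:** There are three consecutive intervals $J_1,J_2,J_3$, each of length at least $N$ and of the same width $\mu$, and there are $\mu$ vertex-disjoint paths crossing their union, such that $X$ and $Y$ are constant on each of these paths.

**Proof:** Begin with $[0,K^{m+1}N]$ and cut it into $K$ blocks of equal length, adjacent blocks sharing an end level. If some block has greater width than the interval, replace the interval by that block and repeat. There can be at most $m$ replacements. We therefore reach an interval whose $K$ blocks have length at least $N$ and all have the same width $\mu$ as the interval.

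Choose $\mu$ disjoint paths crossing this interval. On each path, $X$ changes across at most $m$ arcs, and so does $Y$. Hence at most $2m^2$ blocks contain an arc of a chosen path across which $X$ or $Y$ changes. The blocks form $2m^2+1$ successive triples, and one of these triples contains no such arc. ∎

Call these paths *tracks*. Write $X_i,Y_i$ for the constant values on track $i$, and number the tracks so that

$$|X_1|\le\dots\le|X_\mu|.$$

Track $i$ is *low* if $i\le\lfloor\mu/2\rfloor$, and *high* otherwise.

Menger's theorem states that, in a finite directed graph, the largest number of vertex-disjoint paths from one set of vertices to another equals the least number of vertices meeting all such paths [Menger 27]. So some $\mu$ vertices meet every path crossing $J_1$. They must meet all the tracks, and hence consist of one vertex $a_i$ on each track $i$. In the same way we obtain vertices $b_i$ for $J_3$.

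Every path from level $0$ to level $L$ passes through some $a_i$, so

$$S=\bigcup_{i=1}^{\mu}X_i\times Y_i.\tag{3}$$

### 3.2. Signatures

The next lemma says that half of the tracks suffice to describe one side of any vertex. Empty unions are allowed.

**Lemma 4:** Let $z$ be a vertex whose level lies in $J_2$. Either $X(z)$ is a union of sets $X_i$ with $i$ low, or $Y(z)$ is a union of sets $Y_k$ with $k$ high.

**Proof:** Let $A$ be the set of $i$ such that $a_i$ reaches $z$, and $B$ the set of $k$ such that $z$ reaches $b_k$. Every path from level $0$ to $z$ passes through some $a_i$, and every path from $z$ to level $L$ passes through some $b_k$. Thus

$$X(z)=\bigcup_{i\in A}X_i,\qquad Y(z)=\bigcup_{k\in B}Y_k.$$

We are done if all members of $A$ are low or all members of $B$ are high. Otherwise take a high $i\in A$ and a low $k\in B$. Then $X_i\subseteq X(z)\subseteq X_k$, whereas the numbering gives $|X_k|\le|X_i|$. So $X(z)=X_k$, and the first alternative holds. ∎

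**Proof of Theorem 2:** Give each vertex $z$ in $J_2$ a label. The label is $(1,X(z))$ if the first alternative of Lemma 4 holds, and $(2,Y(z))$ otherwise. The number of possible labels is at most

$$2^{\lfloor\mu/2\rfloor}+2^{\lceil\mu/2\rceil}\le4\cdot2^{\mu/2}.$$

The *signature* of a level $t\in J_2$ records which individual each track occupies at that level. For each of the other $m-\mu$ individuals $x$, it also records the label of $(t,x)$. The number of signatures is at most

$$m^\mu\bigl(4\cdot2^{\mu/2}\bigr)^{m-\mu}\le(4m)^m\,2^{\mu(m-\mu)/2}\le N.$$

Since $J_2$ has at least $N+1$ levels, two levels $s<t$ in it have the same signature.

For every individual $x$, we now have $X(s,x)=X(t,x)$ or $Y(s,x)=Y(t,x)$. In either case $X(s,x)\times Y(t,x)$ is one of the rectangles in (1), for level $t$ or level $s$. So the product (2) is contained in $S$.

If $x$ is the position of track $i$, its rectangle is $X_i\times Y_i$. By (3), the product (2) therefore also contains $S$. The deleted block is proper, since the factors in $J_1$ remain. ∎

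## 4. A Composition That Cannot Be Shortened

**Theorem 5:** There is a constant $c$ with the following property. Whenever $r\ge2$ and $m\ge4r+c$, there are completely known predicates $P,Q$ on $m$ individuals, and a plain word $w^*$ in $P,Q$ with nonempty extension, such that every word $w$ in $P,Q$ with $w_+\subseteq w^*_+$

1. is plain,
2. has length at least $(2^r-1)^{2r-1}$, and
3. does not have $w^*$ as a proper factor.

The construction first uses eight relations, which act as the instructions of a machine. They are then replaced by two.

### 4.1. The Machine

Call the individuals *cells*, and let each cell hold a set of *colours*. A relation $R$ acts on these contents: the new content of $b$ is the union of the old contents of all $a$ with $(a,b)\in R$. Acting by $R$ and then by $S$ is the same as acting by $RS$.

The instructions are named wait, borrow, bottom, load, one, zero, flip and store. A *round* is a sequence of instructions described by the regular expression

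$$(\mathrm{borrow}+\mathrm{bottom})\;\mathrm{load}\;\mathrm{flip}^*\;\mathrm{wait}\;(\mathrm{one}+\mathrm{zero})^*\;\mathrm{store}.$$

Fix a complete deterministic finite automaton $\mathcal A$ that accepts exactly the concatenations of rounds and single wait instructions. It does not depend on $r$.

The cells are:

- a ring of *source* positions $u_k$ and a ring of *sink* positions $v_k$, for $k\in\mathbb Z_r$;
- a ring of *register* positions $y_k$, for $k\in\mathbb Z_{2r}$;
- seven cells Old, New, Full, Guard, $Z_d$, $Z_g$, $Z_h$;
- the states of $\mathcal A$.

Each instruction acts in two stages. First it performs the assignments in the table below, simultaneously. Here $a\mathrel{+}=b$ abbreviates $a:=a\cup b$, and a cell that is not assigned keeps its content.

| Instruction | Assignments |
|---|---|
| wait | none |
| borrow | $Z_d\mathrel{+}=y_0$; $\ y_0\mathrel{+}=\mathrm{Full}$ |
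| bottom | $Z_h\mathrel{+}=y_0$ |
| load | $\mathrm{Old}:=y_0$; $\ y_0:=\emptyset$; $\ \mathrm{New}:=\mathrm{Guard}$ |
| one | $\mathrm{New}\mathrel{+}=u_0$ |
| zero | $v_0\mathrel{+}=\mathrm{Old}$ |
| flip | $\mathrm{New}\mathrel{+}=u_0$; $\ v_0\mathrel{+}=\mathrm{Old}$ |
| store | $Z_g\mathrel{+}=y_{r-1}$; $\ y_{r-1}\mathrel{+}=\mathrm{New}$ |

Second, in each ring the content of position $k$ moves to position $k-1$, and the content of each state of $\mathcal A$ moves along the transition for the instruction. Both stages are actions of relations, so each instruction is a relation on the cells.

The colours are the *digits* $i\in\mathbb Z_r$ and four others, $g,h,\rho,\kappa$. Each colour starts in certain cells and is barred from finishing in certain cells.

| Colour | Starts in | Barred from finishing in |
|---|---|---|
| digit $i$ | $u_i$, Full, all $y_k$ with $k\ne0$ | $v_i$, $Z_d$, all $y_k$ |
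| $g$ | Guard, all $y_k$ | $Z_g$ |
| $h$ | Guard, all $y_k$ with $k\ne0$ | $Z_h$ |
| $\rho$ | $v_0$ | all $v_k$ with $k\ne0$ |
| $\kappa$ | the initial state of $\mathcal A$ | the rejecting states of $\mathcal A$ |

A pair $(a,b)$ is *forbidden* if some colour starts in $a$ and is barred from $b$. A *program* is a finite sequence of instructions. It is *successful* if its product contains no forbidden pair, that is, if no colour finishes in a cell from which it is barred. The product of the empty program is the identity.

Number the steps of a program from $0$. Regard the sources, sinks and registers as objects that travel round their rings, each numbered by its initial position. At step $t$, position $k$ holds object $k+t$, modulo the length of the ring. Source $i$ always contains exactly the digit $i$. Thus one or flip at step $t$ adds the digit $t\bmod r$ to New.

**Lemma 6:** A program is successful if and only if the following hold.

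- **(S1)** It is accepted by $\mathcal A$, and its length is divisible by $r$.
- **(S2)** At each step $t$ it passes the relevant test:
  - for borrow, register $t$ contains no digit;
  - for bottom, register $t$ does not contain $h$;
  - for zero or flip, Old does not contain the digit $t\bmod r$;
  - for store, register $t+r-1$ does not contain $g$.
- **(S3)** At the end, no register contains a digit.

**Proof:** The conditions on $\kappa$ and $\rho$ are equivalent to (S1). Given (S1), sink $i$ finishes at $v_i$. The sinks and the cells $Z_d,Z_g,Z_h$ never lose a colour, and they receive colours only from the instructions listed in (S2). So they finish without a barred digit, $g$ or $h$ exactly when all the tests are passed. The remaining condition is (S3). ∎

### 4.2. Counting Down

Let $B=2^r-1$. For $0\le e<r$, say that register $j$ *has bit $e$* if it contains the digit $(j+1+e)\bmod r$. Its *value* $x_j$ is the sum of $2^e$ over the bits that it has. Initially $x_0=0$ and $x_1=\dots=x_{2r-1}=B$.

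A round is *on register $j$* if its load occurs at a step $t\equiv j\pmod{2r}$. Its first instruction then acts on register $j-1$. The instructions strictly between load and store form its *sweep*, and are numbered from $0$. For $e<r$, instruction $e$ of the sweep occurs at step $t+1+e$, and so concerns bit $e$ of register $j$.

**Lemma 7:** Every successful program contains at least $B^{2r-1}$ rounds.

**Proof:** We show that between rounds every register contains $g$, and every register other than $0$ contains $h$. This is true initially, and a wait changes no register. Assume that it holds before a round on register $j$, with load at step $t$ and a sweep of length $n$.

If $j\ne1$, then register $j-1$ contains $h$. The round must therefore begin with borrow, which changes $x_{j-1}$ from $0$ to $B$. If $j=1$, the first instruction can change only register $0$.

After the load, register $j$ is empty and is the only register without $g$. The sweep changes no register. The store occurs at step $t+n+1$ and acts on register $t+n+r$. By (S2) this must be register $j$, so $n\equiv r\pmod{2r}$, and in particular $n\ge r$. Register $j$ receives the content of New, which includes $g$ and $h$. This preserves the invariant.

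Next we show that the round lowers $x_j$ by at most one. Let $e_0$ be the number of the wait in the sweep. If $e_0\ge r$, every digit is written and the new value is $B$. Suppose that $e_0<r$.

- The instructions before $e_0$ are flips. So the bits below $e_0$ are absent from the old value and present in the new.
- If a bit $e$ with $e_0<e<r$ is present in the old value, instruction $e$ cannot be zero. It is therefore one, and the bit is present in the new value.

Let $H$ be the contribution of the bits above $e_0$ to the old value. The old value is at most $H+2^{e_0}$, and the new value is at least $H+2^{e_0}-1$, as claimed.

Now consider

$$\Phi=\sum_{j=1}^{2r-1}B^{j-1}x_j.$$

A round on a register $j\ge2$ changes $\Phi$ by at least $B^{j-2}\cdot B-B^{j-1}=0$. A round on register $0$ increases $\Phi$. A round on register $1$ lowers $\Phi$ by at most one. Initially $\Phi\ge B^{2r-1}$, and by (S3) it finishes at $0$. ∎

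**Lemma 8:** There is a successful program that begins with wait.

**Proof:** Begin with $2r$ waits. While some value is positive, let $j$ be least with $x_j>0$, and let $e_0$ be the lowest bit of $x_j$. Register $0$ will contain exactly $g$ throughout, so $j\ge1$. Wait until register $j-1$ is at $y_0$, and perform the following round.

1. Use bottom if $j=1$, and borrow otherwise. Then use load.
2. Use flip $e_0$ times, and then wait once.
3. For $e=e_0+1,\dots,r-1$, use one if bit $e$ was present, and zero otherwise.
4. Use store.

The sweep has length $r$, so the store acts on the empty register $j$. The first test is passed because register $0$ lacks $h$ or, if $j>1$, because $x_{j-1}=0$. The tests in the sweep are passed by construction.

The round lowers $x_j$ by exactly one and leaves all higher registers unchanged. Thus $(x_{2r-1},\dots,x_1)$ decreases lexicographically, and eventually all values are $0$. Append waits to make the length divisible by $r$, and apply Lemma 6. ∎

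### 4.3. Restricting to Two Predicates

**Proof of Theorem 5:** The individuals form three disjoint parts, and $P_+$ and $Q_+$ contain no pairs between different parts. Any further individuals needed to reach $m$ occur in no pair of $P_+$ or $Q_+$. We let $P_-$ and $Q_-$ be the complements of $P_+$ and $Q_+$ in $I\times I$.

*The machine part.* Call the instructions $A_0,\dots,A_7$, with $A_0=\mathrm{wait}$. Let $E$ consist of $u_0$, $y_0$, $y_{r-1}$, Old, New, Full, Guard and the states of $\mathcal A$. The size of $E$ is independent of $r$. A cell outside $E$ has the same successors under all eight instructions.

Replace each $a\in E$ by eight copies $(a,n)$, for $n\in\mathbb Z_8$, identifying $(a,0)$ with $a$. Define the two relations as follows.

- $Q_+$ sends $(a,n)$ to $(a,n+1)$ and fixes every cell outside $E$.
- $P_+$ relates $(a,n)$ to the successors of $a$ under $A_n$. It relates each cell outside $E$ to its common successors.

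Colours start only in the original cells. A colour barred from $a$ is now barred from all copies of $a$, and the forbidden pairs are extended accordingly.

On the original cells, $Q^nP$ acts as $A_{n\bmod8}$. Every plain word has the form

$$Q^{n_1}P\cdots Q^{n_k}P\,Q^n,\qquad k\ge0,$$

and the final $Q^n$ only moves contents among copies of the same cell. So this word contains no forbidden pair of the machine part if and only if the program $A_{n_1\bmod8},\dots,A_{n_k\bmod8}$ is successful.

*The frame part.* Call a plain word *framed* if it has the form $Q^8zQ^8$, where $z$ begins and ends with $P$ and has no factor $Q^8$. A framed word has exactly two occurrences of $Q^8$, one at each end. Hence no framed word is a proper factor of another.

Take the states of a fixed complete deterministic automaton for the framed words, with its transitions as $P_+$ and $Q_+$. Forbid every pair consisting of the initial state and a rejecting state. A plain word avoids these pairs exactly when it is framed.

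*The literal part.* Take four individuals $a_0,a_1,b_0,b_1$. On these, let both $P_+$ and $Q_+$ consist of the four loops and the pair $(b_0,a_0)$. Forbid all pairs $(a_i,b_j)$. No plain word contains one of them.

The extension of every literal contains a permutation of $\{a_0,a_1\}$ and a permutation of $\{b_0,b_1\}$. These are identities for uncomplemented literals and transpositions for complemented ones. Moreover, $P^\smile$ and $Q^\smile$ contain $(a_0,b_0)$, and every complemented literal contains $(a_1,b_1)$.

In a word that is not plain, choose a literal containing one of these two pairs. The permutations extend this pair backwards and forwards to a path along the whole word. So every word that is not plain contains a forbidden pair.

*The word $w^*$.* Encode the program of Lemma 8 as a word $z$, writing $Q^nP$ for $A_n$ with $0\le n\le7$. Then $z$ begins and ends with $P$. Put $w^*=Q^8zQ^8$. This word is plain and framed, and it encodes a successful program. Thus $w^*_+$ contains no forbidden pair. It is nonempty, since it contains $(a_0,a_0)$.

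Suppose that $w_+\subseteq w^*_+$. Then $w_+$ contains no forbidden pair either. By the literal part, $w$ is plain. By the machine part and Lemma 7, its length is at least $B^{2r-1}$. By the frame part, it is framed, and so does not have $w^*$ as a proper factor.

The three rings have $4r$ cells in total, and the number of other individuals in the three parts is a constant $c$. ∎

Take $r=\lfloor(m-c)/4\rfloor$, and write $\ell(m)=(2^r-1)^{2r-1}$. Then

$$\log_2\ell(m)\ge(r-1)(2r-1)=m^2/8-O(m).$$

Together with Theorem 2, this gives:

**Corollary 9:** For all sufficiently large $m$,

$$2^{m^2/8-O(m)}\le\ell(m)\le D_2(m)\le D(m)\le2^{m^2/8+O(m\log m)}.$$

## 5. Consequences for Learning Systems

This section considers two tasks. The first is to propose a definition, as in Brown's system. The second is to state constraints from which all the observed identities follow.

### 5.1. Proposing a Definition

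**Theorem 10:**

1. For any facts about $m$ individuals, every path term is strictly equal to a path term in the same predicates of length at most $3m^2D(m)=2^{m^2/8+O(m\log m)}$.
2. For all sufficiently large $m$, there are completely known predicates $P,Q,T$ on $m$ individuals such that $T=_h\alpha$ is formable for some path term $\alpha$ in $P,Q$, but every such $\alpha$ has length at least $\ell(m)\ge2^{m^2/8-O(m)}$.

**Proof:** For part 1, take $W$ as in Proposition 1. At most $m^2$ of its words suffice to cover $\alpha_+$.

Suppose that $\alpha$ contains a composition. Replace each of these words by a word of length at most $D(m)$ with the same extension. Take also a word of $W$ of length at least two, and shorten the part after its first literal to length at most $D(m)$. The union of the resulting words has extension $\alpha_+$ and empty antiextension. Its length is at most $m^2D(m)+D(m)+1$.

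If $\alpha$ contains no composition, keep at most $m^2$ literals covering $\alpha_+$. For each pair outside $\alpha_-$, keep also one literal of $W$ whose antiextension omits that pair. If nothing has been kept, keep any literal of $W$. The union has length at most $2m^2$ and is strictly equal to $\alpha$.

For part 2, take $P,Q,w^*$ from Theorem 5. Put $T_+=w^*_+$ and $T_-=(I\times I)\setminus T_+$. Then $T=_hw^*$ is formable. If $T=_h\alpha$ is formable, then $\alpha_+\subseteq T_+$. By Proposition 1, some word $w$ no longer than $\alpha$ satisfies $w_+\subseteq w^*_+$, and Theorem 5 applies. ∎

Since strictly equal terms support the same conjectures, part 1 tells a simplest-first search when it may stop. Part 2 shows that it cannot in general stop much earlier. In that example the definition agrees with every fact about $T$. Delgrande's membership tests are of no help, because no fact about the known individuals is missing.

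### 5.2. Stating a Complete Set of Constraints

Given a set of facts, call an equation $u\approx v$ between plain words a *law* if $u_+=v_+$. Its length is that of its longer side. A set of laws is a *basis* if every law holds in every interpretation of the predicates, by binary relations on any set, that satisfies the given laws.

Equivalently, the two sides of every law can be connected by repeatedly replacing a factor according to a law of the basis, used in either direction. Such replacements are clearly sound. They are complete because the monoid presented by the basis acts faithfully on itself by right multiplication.

**Theorem 11:**

1. For any facts about $m$ individuals, the laws of length at most $D(m)+1=2^{m^2/8+O(m\log m)}$ form a basis.
2. For all sufficiently large $m$, there are three completely known predicates on $m$ individuals for which every basis contains a law of length at least $\ell(m)\ge2^{m^2/8-O(m)}$.

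**Proof:** Every plain word of length $D(m)+1$ is one side of a law whose other side is shorter. These laws reduce every plain word to length at most $D(m)$. Two reduced words with the same extension form a law of length at most $D(m)$. This proves part 1.

For part 2, use $P,Q,T$ from Theorem 10. The law $T\approx w^*$ must be derivable from the basis. The first replacement that changes the one-letter word $T$ must use a law $T\approx w$ with $w\ne T$.

If $T$ occurred in $w$, substituting $w^*$ for each occurrence would give a word in $P,Q$ with extension $w^*_+$ and with $w^*$ as a proper factor. Theorem 5 excludes this. So $w$ is a word in $P,Q$, and its length is at least $\ell(m)$. ∎

## 6. Conclusion

For path terms over $m$ known individuals, the binary logarithm of the worst-case length of a shortest definition is $m^2/8+O(m\log m)$. The same holds for the longest law required in a basis for the identities between compositions. A system that promises to find such a definition whenever one exists, or to list such a basis, must on some inputs of $3m^2$ facts write $2^{m^2/8-O(m)}$ symbols. An efficient implementation of this part of Delgrande's approach must therefore give up one of these promises or change how conjectures are represented.

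The results do not cover terms with intersection, or definitions that introduce names for their own subterms. They also leave open the second-order term of $\log_2D(m)$, which lies between $-O(m)$ and $O(m\log m)$.

## Bibliography

[Antonopoulos et al 13] T. Antonopoulos, F. Neven and F. Servais, "Definability Problems for Graph Query Languages", *Proc. ICDT*, 2013.

[Babai and Seress 92] L. Babai and Á. Seress, "On the Diameter of Permutation Groups", *European Journal of Combinatorics* 13, 1992.

[Berkholz 14] C. Berkholz, "The Propagation Depth of Local Consistency", *Proc. CP*, 2014.

[Brown 73] J.S. Brown, "Steps Toward Automatic Theory Formation", *Proc. IJCAI*, 1973.

[Bumpus et al 20] G. Bumpus, C. Haase, S. Kiefer, P.-I. Stoienescu and J. Tanner, "On the Size of Finite Rational Matrix Semigroups", *Proc. ICALP*, 2020.

[Delgrande 87a] J.P. Delgrande, "A Formal Approach to Learning from Examples", *Proc. IJCAI*, 1987.

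[Delgrande 87b] J.P. Delgrande, "Formal Limits on the Automatic Generation and Maintenance of Integrity Constraints", *Proc. PODS*, 1987.

[Guttenberg et al 26] R. Guttenberg, N. Lhote, M. Shirmohammadi and J. Worrell, "Burnside Problems for Matrix Semigroup Quotients with Applications to Border Complexity", arXiv:2611.26102, 2026.

[Kim and Roush 78] K.H. Kim and F.W. Roush, "Two-Generator Semigroups of Binary Relations", *Journal of Mathematical Psychology* 17, 1978.

[Lagergren 98] J. Lagergren, "Upper Bounds on the Size of Obstructions and Intertwines", *Journal of Combinatorial Theory B* 73, 1998.

[Menger 27] K. Menger, "Zur allgemeinen Kurventheorie", *Fundamenta Mathematicae* 10, 1927.

[Panteleev 15] P. Panteleev, "Preset Distinguishing Sequences and Diameter of Transformation Semigroups", *Proc. LATA*, 2015.

[Prisner 00] E. Prisner, "Bicliques in Graphs I: Bounds on Their Number", *Combinatorica* 20, 2000.

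[Ryzhikov 24] A. Ryzhikov, "On Shortest Products for Nonnegative Matrix Mortality", *Proc. Reachability Problems*, 2024.

[Vinall-Smeeth 24] H. Vinall-Smeeth, "From Quantifier Depth to Quantifier Number: Separating Structures with k Variables", *Proc. LICS*, 2024.
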